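# SELF-CALIBRATION AND MINIMAX RATES FOR NONPARAMETRIC REGRESSION WITH BOUNDED BERKSON ERRORS AND VALIDATION DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y=m(X)+\varepsilon$, $X=U(W)+\eta$, in which $W,\eta,\varepsilon$ are independent and both functions and both error laws are unknown. The data are $N$ primary observations of $(Y,W)$ and $n$ validation observations of $(X,W)$. We assume that $\eta$ has a compactly supported density that is smooth on its support and vanishes to integer order $a-1\ge0$ at the endpoints, that $m$ has smoothness $s>a+1$, and that design and nondegeneracy conditions hold. Given a pilot within $\delta$ of $U$, we construct an estimator with mean integrated squared error $O(N^{-2s/(2s+2a+1)}+n^{-1}+\delta^{2s})$. Apart from the pilot, the validation sample thus enters an ill-posed problem at the parametric rate. For normal $\varepsilon$ and polynomially small $\delta$, the bound is locally minimax up to a logarithmic factor in the second term. For $a\ge3$, we show that the parametric term is unattainable if $\varepsilon$ is only assumed to have conditional mean zero.

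**Key words and phrases:** Berkson model, incidental parameters, measurement error, minimax rate, regression calibration, validation sample.

## 1. Introduction

Validation studies are used when exact measurement of a covariate is expensive, so a central question is how few exact measurements suffice. For parametric regression, the use of such studies is well understood; see Carroll and Wand (1991), Lee and Sepanski (1995), and Carroll et al. (2006). Du, Zou and Wang (2011) considered the nonparametric model

$$Y=m(X)+\varepsilon,\qquad X=U(W)+\eta, \tag{1.1}$$

where $W$, $\eta$ and $\varepsilon$ are independent and the errors have mean zero. The regression function $m$, the calibration function $U$, and both error laws are unknown. One observes a primary sample $\{(Y_i,W_i)\}_{i=1}^N$ and an independent validation sample $\{(X_j,W_j)\}_{j=N+1}^{N+n}$ from the same population.

Their procedure estimates $U$ and the law of $\eta$ from the validation sample, regresses $Y$ on $\widehat U(W)$, and deconvolves by the method of Delaigle, Hall and Qiu (2006). Deconvolution amplifies the error in $\widehat U$ just as it amplifies the regression noise. Their theory accordingly keeps $N/n$ bounded, so the expensive sample must grow as fast as the cheap one.

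Related results remove some part of (1.1). With $U$ and the law of $\eta$ known, it is the usual Berkson problem; see also Proksch, Bissantz and Holzmann (2020). In density deconvolution, Johannes (2009) showed that an auxiliary sample of errors can enter at the parametric rate, but there is no calibration function to estimate. Wang (2004) used second conditional moments in parametric Berkson models. Schennach (2013) used the whole conditional law and an instrument to obtain nonparametric identification and consistency, with $U$ known. When $\varepsilon=0$ and $m$ is monotone, (1.1) is a transformation model, whose index is identified up to location and scale (Horowitz (1996); Chiappori, Komunjer and Kristensen (2015)). Recently, Zhao, Liu and Wang (2026) derived orthogonal corrections for an externally estimated classical error law. We know of no result for (1.1) in which the validation sample enters at the parametric rate.

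In this paper we show that the primary sample can do almost all of the calibration. Suppose that $\eta$ is bounded, with a density vanishing to order $a-1$ at its endpoints, that $m$ has smoothness $s>a+1$, and that a pilot within $\delta$ of $U$ is available. Under the design and nondegeneracy conditions of Section 2.3, our estimator has mean integrated squared error (MISE) of order

$$N^{-2s/(2s+2a+1)}+n^{-1}+\delta^{2s}. \tag{1.2}$$

The first term is the optimal rate when $U$ and both error laws are known and $\varepsilon$ is normal. The second is the cost of estimating a mean. The third says that the pilot need only be accurate to within a bandwidth.

The conditions allow any noise of finite variance, and regression functions whose critical points, if any, are well separated. They allow truncated normal and Epanechnikov laws for $\eta$. Uniform $\eta$ is covered with $\delta^{4s/(s+a)}$ as the last term. Our conditions and those of Du, Zou and Wang (2011) are not nested.

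Section 2 presents the estimator and the upper bounds. Section 3 gives lower bounds, and addresses a question of Du, Zou and Wang (2011) about responses in the validation sample. Section 4 works out an example, and Section 5 lists open problems. All proofs are in the Appendix.

## 2. Methodology

Let $\eta$ have density $f$ with support $[e_0,e_1]$, and put $\ell=e_1-e_0$. Let $U(W)$ take values in $\mathcal U=[u_0,u_1]$. We estimate $m$ on the whole of $\mathcal X=[u_0+e_0,u_1+e_1]$. We call $[u+e_0,u+e_1]$ the *window* at $u$. The surrogate $W$ may take values in any measurable space. A constant $L\ge2$ bounds the quantities listed in Section 2.3.

### 2.1. The response curve

Let $F$ and $\phi$ be the law and characteristic function of $\varepsilon$, and set

$$M(u)=\int m(u+t)f(t)\,dt,\qquad \Psi(z,u)=\int e^{\mathrm izm(u+t)}f(t)\,dt .$$

Take $z_0=1/(2L)$. Under our conditions, $|\phi-1|$ and $|\Psi-1|$ are at most $1/2$ for $z\in[0,z_0]$. In the real Hilbert space $\mathbb H=\mathbb R\oplus L^2([0,z_0];\mathbb C)$, let $\Phi(y)=(y,\ z\mapsto e^{\mathrm izy})$. Then

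$$E\{\Phi(Y)\mid W\}=\Gamma(U(W)),\qquad \Gamma(u)=\big(M(u),\ \phi\,\Psi(\cdot,u)\big). \tag{2.1}$$

If $f$ vanishes to order $a-1$ at its endpoints, differentiation gives

$$\partial_u^a\!\int G(u+t)f(t)\,dt=c_0G(u+e_0)+c_1G(u+e_1)+(-1)^a\!\int G(u+t)f^{(a)}(t)\,dt, \tag{2.2}$$

with $c_0c_1\ne0$. Here $f^{(j)}$ is the ordinary derivative inside the support. Derivatives of lower order have no endpoint terms. The identity holds everywhere for continuous $G$, and almost everywhere for locally square integrable $G$.

An error in $U$ moves a subject along the curve $\Gamma$. By (2.2), an error in $m$ moves $\Gamma^{(a)}$ mainly in two directions, attached to the endpoints of the window. When these directions are independent of the derivatives of $\Gamma$, the primary sample can tell the two errors apart.

### 2.2. Estimating $m$

Let $V=V(W)$ be a known pilot with $|V-U(W)|\le\delta$. We treat the values $U_i=U(W_i)$ as incidental parameters. A *candidate* consists of $(\tilde m,\tilde f,\tilde F)$ satisfying (C1)–(C3) below, together with numbers $\tilde U_1,\ldots,\tilde U_N$ such that $|\tilde U_i-V_i|\le\delta$. Its curve is denoted by $\tilde\Gamma$.

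Order the primary sample by $V_i$, breaking ties by index. Cut it into consecutive blocks $B_k$ of size $\lceil Nh\rceil$, the last possibly incomplete. Define

$$D_1^2=h\sum_k\max_{l\in B_k}\Big\|\frac1{Nh}\sum_{i\in B_k,\ i\le l}\{\Phi(Y_i)-\tilde\Gamma(\tilde U_i)\}\Big\|^2 .$$

Let $\mathcal F$ consist of the functions $\psi(x)w(v)$ and $\psi(x-v)$, where $\psi$ and $w$ are bounded by one and 1-Lipschitz. Define

$$D_2=\sup_{\chi\in\mathcal F}\Big|\frac1n\sum_{j=N+1}^{N+n}\chi(X_j,V_j)-\frac1N\sum_{i=1}^N\int\chi(\tilde U_i+t,V_i)\tilde f(t)\,dt\Big|.$$

Our estimator $\widehat m$ is the regression function of a measurably chosen candidate that minimizes

$$h^{-a}D_1+D_2 \tag{2.3}$$

to within $h^s$.

**Remark 1.** The procedure uses $W$ only through $V$, so $W$ may have unobserved components. The results therefore cover $X=V+\zeta+\eta$, where $|\zeta|\le\delta$ and $(V,\zeta)$ is independent of $(\eta,\varepsilon)$. The law of $\zeta$ given $V$ is arbitrary.

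### 2.3. Main results

Fix an integer $a\ge1$ and a real $s>a+1$, and put $R=\lceil s+a\rceil-1$. We write $C^s$ for the Hölder space, with a Lipschitz $(s-1)$th derivative when $s$ is an integer. Call $u\in\mathcal U$ *regular of order $r$* if the following $r+2$ functions of $z$ are linearly independent:

$$\mathrm ize^{\mathrm izm(u+e_0)},\quad \mathrm ize^{\mathrm izm(u+e_1)},\quad \partial_u\Psi(z,u),\ \ldots,\ \partial_u^r\Psi(z,u).$$

We use the following conditions.

(C1) $\|m\|_{C^s(\mathbb R)}\le L$.

(C2) $E\eta=0$ and $f(t)=(t-e_0)^{a-1}(e_1-t)^{a-1}q(t)$ on $[e_0,e_1]$, where $-e_0,e_1\in[1/L,L]$, $q\ge1/L$, and $\|q\|_{C^{a+1}}\le L$.

(C3) $E\varepsilon=0$ and $E\varepsilon^2\le L$.

(C4) $|V-U(W)|\le\delta\le1$, $\mathcal U\subset[-L,L]$, and $P\{U(W)\in J\}\ge|J|/L$ for every interval $J\subset\mathcal U$ of length at least $L\delta$.

(C5) $u_1-u_0>\ell$, and every level set of $m$ in $\mathcal X$ has Lebesgue measure zero.

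(C6) The points that are not regular of order $r$ form a finite set $Z$. They are more than $\ell$ from the ends of $\mathcal U$, and no two are exactly $\ell$ apart.

We use (C6) with $r=1$ or $r=R$. The next result gives simple sufficient conditions.

**Proposition 1.** *Assume* (C1), (C2) *and $u_1-u_0>\ell$. Suppose the critical points of $m$ in $\mathcal X$, if any, are more than $2\ell$ from each other and from the ends of $\mathcal X$. Then* (C5) *holds, and* (C6) *holds with $r=1$. It also holds with $r=R$ if, on no subinterval of $(e_0,e_1)$, $f$ solves a nontrivial homogeneous linear differential equation with constant coefficients and order at most $a$.*

**Remark 2.** The last requirement holds for truncated normal densities ($a=1$) and for symmetric beta densities with $a\ge2$. For $a=1$ it excludes only densities that are constant or exponential on an interval.

Our first theorem explains the term self-calibration. It uses neither a pilot nor validation data.

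**Theorem 1.** *Consider two models* (1.1) *satisfying* (C1)–(C3) *with the same $a$. In each, suppose that the support of $U(W)$ is a compact interval $\mathcal U$ and that $m'>0$ on $\mathcal X$. If they give the same law of $(Y,W)$, then their calibration functions satisfy $\tilde U(W)=kU(W)+c$ almost surely, for constants $k>0$ and $c$.*

For the main result, write $\theta=(m,f,F,\mathcal U)$. Neighborhoods refer to uniform convergence of $m$, $L^1$ convergence of $f$, weak convergence of $F$, and convergence of the endpoints of $\mathcal U$.

**Theorem 2.** *Let $\theta_0$ satisfy* (C1)–(C3), (C5) *and* (C6). *There are a neighborhood $\mathcal N$ of $\theta_0$ and a constant $C$ such that the following hold for all $N,n,\delta$, and all models satisfying* (C1)–(C4) *with $\theta\in\mathcal N$.*

(i) *If $r=R$ and $h=\max\{N^{-1/(2s+2a+1)},\delta\}$, then*

$$E\int_{\mathcal X}(\widehat m-m)^2\le C\big\{N^{-2s/(2s+2a+1)}+n^{-1}+\delta^{2s}\big\}.$$

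(ii) *If $r=1$ and $h=\max\{N^{-1/(2s+2a+1)},\delta^{2/(s+a)}\}$, the same bound holds with $\delta^{4s/(s+a)}$ in place of $\delta^{2s}$.*

**Remark 3.** The estimator does not use $\theta_0$ or $\mathcal N$, and the candidates need not satisfy (C5) or (C6). Nothing is assumed about the smoothness of $U$ or the zeros of the Fourier transform of $f$. Nor is $m$ required to vanish near the ends of $\mathcal X$.

### 2.4. Pilot and bandwidth selection

Theorem 2 specifies $h$ in terms of $\delta$, so it remains to choose the pilot. Let $W$ have a density bounded away from zero and infinity on $[0,1]^p$, and let $U\in C^\beta$ with $0<\beta\le s+a$. With sub-Gaussian errors, local polynomial regression of a $C^\beta$ function from $k$ observations has uniform error $O_p\{(\log k/k)^{\beta/(2\beta+p)}\}$ (cf., Stone (1982)). Put $\delta_k=k^{-\beta/(2\beta+p)}\log k$.

The *direct pilot* regresses $X$ on $W$ in half of the validation sample, and uses $\delta=\delta_n$.

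The *two-stage pilot* first regresses $Y$ on $W$ in half of the primary sample, giving a fit $\widehat g$. With $b=\delta_N+n^{-1/3}\log n$, it takes $V(w)$ to be the average of those $X_j$, in half of the validation sample, for which $|\widehat g(W_j)-\widehat g(w)|\le b$. It uses $\delta=Cb$ for a sufficiently large constant $C$.

In both cases $\widehat m$ is computed from the remaining data.

**Corollary 1.** *In this setting, assume* (C1)–(C3), (C5), (C6), *and that $P\{U(W)\in J\}\ge|J|/L$ for all intervals $J\subset\mathcal U\subset[-L,L]$. Let $N,n\to\infty$.*

(i) *If $r=R$ and $p<2\beta(s-1)$, or if $r=1$ and $p<2\beta(s-a)/(s+a)$, the direct pilot gives*

$$\int_{\mathcal X}(\widehat m-m)^2=O_p\big(N^{-2s/(2s+2a+1)}+n^{-1}\big). \tag{2.4}$$

(ii) *If $r=R$, $m'$ has no zero in $\mathcal X$, and $\varepsilon$ is sub-Gaussian, the two-stage pilot gives the rate $N^{-2s/(2s+2a+1)}+n^{-1}+\delta_N^{2s}$ for every $p$. This reduces to* (2.4) *when $p<\beta(2s+2a-1)$.*

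**Remark 4.** The values $p=1$, $\beta=2$, $a=1$ and $s>2$ correspond to the setting of Du, Zou and Wang (2011), and satisfy both inequalities in (i). Under (2.4), a validation sample of size $N^{2s/(2s+2a+1)}=o(N)$ already gives the rate for known calibration. In (ii), the dimension of the surrogate affects only the terms involving the cheap sample.

## 3. Minimax Performance Assessment

Fix $\theta_0$ satisfying (C1)–(C3), with $u_1>u_0$ and $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$. Take $L$ sufficiently large, depending on $\theta_0$. Let $W=(V,W_2)$ be uniform on $[u_0,u_1]\times[0,1]$, and let $I$ be a nondegenerate closed interval interior to $\mathcal X$. For any neighborhood $\mathcal N$ of $\theta_0$, put

$$\mathcal R=\inf_{\check m}\ \sup\ E\int_I(\check m-m)^2 .$$

The infimum is over all estimators, and the supremum is over models satisfying (C1)–(C4) with $\theta\in\mathcal N$.

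**Theorem 3.** *Fix $\gamma>0$. There are $c>0$ and $\kappa\ge0$ such that the following hold for all large $N$ and $n$.*

(i) *If $\delta\le N^{-\gamma}$, then*

$$\mathcal R\ge c\big\{N^{-2s/(2s+2a+1)}+n^{-1}(\log N)^{-\kappa}+\delta^{2s}\big\}.$$

(ii) *If $Y$ is also observed in the validation sample, then for every $\delta\in[0,1]$,*

$$\mathcal R\ge c\big[\min\{N^{-2s/(2s+2a+1)},\,n^{-2s/(2s+1)}\}+n^{-1}(\log N)^{-\kappa}\big].$$

*In both parts one may take $\kappa=0$ if $a\ge3$ and $\delta\ge n^{-1/2}$.*

**Remark 5.** Du, Zou and Wang (2011, Section 5) asked how to use all the information when the validation sample contains responses. Part (ii) answers this at the level of rates, under the conditions of Theorems 2 and 3 and when the pilot term is negligible. Use $\widehat m$ if $N^{-2s/(2s+2a+1)}<n^{-2s/(2s+1)}$. Otherwise use a standard estimator based on the validation pairs $(X_j,Y_j)$. No combination improves on this rate by more than the stated logarithmic factor.

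The next result shows that conditional means alone cannot give (1.2).

**Theorem 4.** *Suppose in addition that $a\ge3$, that $m'>0$ on $\mathcal X$ under $\theta_0$, and that $\delta\ge n^{-1/3}$. Enlarge the model by requiring of $\varepsilon$ only that $E(\varepsilon\mid X,W)=0$ and $E(\varepsilon^2\mid X,W)\le L$. Then $\mathcal R\ge cn^{-2s/(2s+2a+1)}$ for all large $n$ and every $N$, even if $f$ is known.*

## 4. An Example

Self-calibration has a closed form when $\eta$ is uniform on $[-\ell/2,\ell/2]$, $m'>0$, and $E|\varepsilon|^3<\infty$. Let $k_1,k_2,k_3$ be the first three cumulants of $Y$ given $U(W)=u$. Put $\sigma^2=E\varepsilon^2$ and $y_\pm=m(u\pm\ell/2)-k_1$. Differentiating in $u$ gives

$$\ell k_1'=y_+-y_-,\qquad \ell k_2'=y_+^2-y_-^2,\qquad \ell k_3'=y_+^3-y_-^3-3\ell(k_2-\sigma^2)k_1'.$$

The law of $(Y,W)$ determines $k_2$ and $k_3$ as functions of $k_1$, without knowledge of $U$. Taking ratios, we find $y_++y_-=dk_2/dk_1$ and $y_+-y_-=S(k_1)$, where

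$$S^2=4\frac{dk_3}{dk_1}-3\Big(\frac{dk_2}{dk_1}\Big)^2+12(k_2-\sigma^2).$$

Consequently,

$$u=c+\ell\int^{k_1}\frac{dk}{S(k)},\qquad m(u\pm\ell/2)=k_1+\frac12\Big(\frac{dk_2}{dk_1}\pm S\Big).$$

Both unknown functions are recovered from the primary distribution and the three numbers $c$, $\ell$ and $\sigma^2$. At the population level, nothing else is needed from the validation study.

## 5. Discussion

Our results concern attainable accuracy. The criterion (2.3) is not convex, and we have not studied its computation or its finite-sample performance. It requires $s$, $a$, $L$ and $\delta$. The constant in Theorem 2 comes from a compactness argument and is not explicit.

Two questions about rates remain open. We do not know whether the logarithm in Theorem 3 can always be removed, or whether the pilot term in Theorem 2(ii) is sharp for uniform errors. The proofs also rely on the endpoints of $f$, so normal Berkson errors are not covered. Finally, Theorem 4 shows that unrestricted dependence of $\varepsilon$ on $X$ can destroy the parametric term. It would be useful to know how much dependence can be allowed.

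## Appendix: Proofs of Theorems

Throughout, $C$ and $c$ are generic positive constants, and $[y]$ is the unit mass at $y$. By (2.2), all curves built from parameters satisfying (C1)–(C3) are uniformly bounded in $C^{s+a}(\mathbb R;\mathbb H)$.

Several devices below are borrowed. Cancelling an unknown convolution factor by cross-multiplication comes from blind channel identification (Xu et al. (1995)). Projecting out derivatives with respect to incidental parameters follows Waterman and Lindsay (1996). Deducing stability from injectivity and an estimate modulo compact terms is standard in inverse problems (cf., Stefanov and Uhlmann (2009)). The lower bounds use moment matching as in Cai and Low (2011), and a rough random nuisance function as in Robins and Ritov (1997).

**Proof of Proposition 1.** Condition (C5) is immediate. If $m(u+e_0)=m(u+e_1)$, the window contains a turning point. While the window contains that point, $m(u+e_1)-m(u+e_0)$ is strictly monotone in $u$. So there is at most one such $u$ per critical point. By the spacing assumption, these $u$ are more than $\ell$ from each other and from the ends of $\mathcal U$.

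Take any other $u$. Its window contains at most one critical point. Hence it has an endpoint $u+e$ at which $m'\ne0$ and whose value under $m$ is taken nowhere else in the window.

The functions in the definition of regularity are Fourier transforms of real distributions. A linear relation among them may therefore be taken real, and gives

$$\alpha_0g'(m(u+e_0))+\alpha_1g'(m(u+e_1))+\sum_{j=1}^r\kappa_j\partial_u^j\!\int g(m(u+t))f(t)\,dt=0$$

for all smooth $g$. By (2.2) and approximation, this holds for all $g$ with $\lceil s\rceil-1$ continuous derivatives.

We can choose $g$ so that, on the window, $g\circ m$ is any smooth function supported near $u+e$. Thus, as a distribution near $e$, $\sum\kappa_j(-\partial)^jf$ is a multiple of the derivative of $[e]$. Since $f$ vanishes on one side of $e$, $\sum\kappa_j(-\partial)^{j-1}f$ is a multiple of $[e]$ there.

Because $f^{(a-1)}$ jumps at $e$, this forces $\kappa_j=0$ for $j>a+1$. What remains is a differential equation of order at most $a$ on a subinterval of the support. All $\kappa_j$ therefore vanish, by positivity of $f$ if $r=1$ and by assumption if $r=R$. Then $\alpha_0=\alpha_1=0$, since the endpoint values differ. ∎

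**Proof of Theorem 1.** We have $\phi(z)\Psi(z,U(w))=\tilde\phi(z)\tilde\Psi(z,\tilde U(w))$ for almost every $w$. Cross-multiplying near $z=0$ and continuing analytically, we obtain

$$\Psi(z,U(w))\,\tilde\Psi(z,\tilde U(w^*))=\Psi(z,U(w^*))\,\tilde\Psi(z,\tilde U(w))$$

for all complex $z$ and almost all $(w,w^*)$. As $x\to+\infty$, Laplace's method gives

$$\Psi(\mathrm ix,u)\sim Ce^{-xm(u+e_0)}\{xm'(u+e_0)\}^{-a},$$

with $C$ free of $u$. Comparing exponents and then coefficients, there are constants $b$ and $k>0$ such that almost surely

$$\tilde m(\tilde U+\tilde e_0)=m(U+e_0)+b,\qquad m'(U+e_0)=k\,\tilde m'(\tilde U+\tilde e_0).$$

The first identity gives $\tilde U=g(U)$ with $g$ continuously differentiable on $\mathcal U$. The second gives $g'=k$ on a dense subset of $\mathcal U$. ∎

The proof of Theorem 2 needs two lemmas.

**Lemma 1.** *Suppose $\theta$ satisfies* (C1)–(C3), (C5) *and* (C6).

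(i) *If $(\tilde m,f,\tilde F)$ satisfies* (C1)–(C3) *and its curve equals $\Gamma$ on $\mathcal U$, then $\tilde m=m$ on $\mathcal X$ and $\tilde\phi=\phi$ on $[0,z_0]$.*

(ii) *For real $g\in L^2(\mathcal X)$, put $\Psi^g(z,u)=\int g(u+t)e^{\mathrm izm(u+t)}f(t)\,dt$. If $\Psi^g(0,u)=0$ and $\Psi^g(\cdot,u)\Psi(\cdot,w)=\Psi^g(\cdot,w)\Psi(\cdot,u)$ for all $u,w\in\mathcal U$, then $g=0$.*

**Proof.** Put $d(u)=m(u+e_1)-m(u+e_0)$, which is nonzero off $Z$. For small $\epsilon>0$, the interval $J=[u_0,u_0+\ell+\epsilon]$ lies in $\mathcal U\setminus Z$. Changing signs if necessary, assume $d>0$ on $J$. Note that $J+e_0$ and $J+e_1$ overlap in an interval.

We use two facts about compactly supported finite signed measures. The atomic part of a convolution is the convolution of the atomic parts. A convolution of nonzero measures is nonzero, because their Fourier transforms are entire.

(i) Let $P_u$ and $\tilde P_u$ be the laws of $m(u+\eta)$ and $\tilde m(u+\eta)$. Cancelling $\phi$ and $\tilde\phi$ gives

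$$P_u*\tilde P_w=P_w*\tilde P_u,\qquad u,w\in\mathcal U. \tag{A.1}$$

Let $\mu_u$ be the measure with transform $\partial_u^a\Psi(\cdot,u)$. By (2.2) and (C5), its atomic part is

$$\nu_u=c_0[m(u+e_0)]+c_1[m(u+e_1)].$$

Differentiating (A.1) $a$ times in $w$ gives $P_u*\tilde\mu_w=\mu_w*\tilde P_u$. The left side has no atoms, and $\nu_w\ne0$ for $w\in J$. Hence no $\tilde P_u$ has atoms, and the level sets of $\tilde m$ in $\mathcal X$ are null. The atomic part $\tilde\nu_u$ of $\tilde\mu_u$ therefore has the same form as $\nu_u$. Differentiating (A.1) $a$ times in each variable yields

$$\nu_u*\tilde\nu_w=\nu_w*\tilde\nu_u.$$

Take Fourier transforms and differentiate once more in $w$, at $w=u$. With $\alpha_l=m'(u+e_l)$, and $\tilde\alpha_l$ and $\tilde d$ defined from $\tilde m$, we get for all $z$

$$c_1^2(\alpha_1-\tilde\alpha_1)e^{\mathrm iz(d+\tilde d)}+c_0c_1\{(\alpha_1-\tilde\alpha_0)e^{\mathrm izd}+(\alpha_0-\tilde\alpha_1)e^{\mathrm iz\tilde d}\}+c_0^2(\alpha_0-\tilde\alpha_0)=0. \tag{A.2}$$

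Since $d>0$ on $J$, the maximum of $m$ over the window at $u_0+\ell$ exceeds its maximum over the window at $u_0$. Comparing the right ends of the supports in (A.1) shows that the same is true of $\tilde m$. Hence $\tilde d>0$ somewhere in $J$.

On a component of $\{u\in J:\tilde d(u)>0\}$, the extreme frequencies in (A.2) give $\tilde\alpha_0=\alpha_0$ and $\tilde\alpha_1=\alpha_1$. So $d-\tilde d$ is constant there. The middle terms give $d'\cdot(d-\tilde d)=0$. Thus either $\tilde d=d$ or $\tilde d$ is constant on the component. In both cases $\tilde d$ is bounded away from zero there, so the component is all of $J$.

It follows that $\tilde m-m$ is constant on the interval $(J+e_0)\cup(J+e_1)$. The constant is zero because $\tilde M=M$. Then $\tilde\phi=\phi$ on $[0,z_0]$.

Finally, suppose $\tilde m=m$ on $[u_0+e_0,x]$, where $x\ge u_0+e_1$. Apply (2.2) to $\tilde M-M=0$. For $\tau\le\ell$, it shows that the supremum of $|\tilde m-m|$ over $[x,x+\tau]\cap\mathcal X$ is at most $C\tau$ times itself. Finitely many steps of a fixed small length $\tau$ cover $\mathcal X$.

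(ii) Differentiate the assumed identity $a$ times in each variable, first for rational $z$ and then for all $z$ by continuity. Taking atomic parts gives $\nu_u^g*\nu_w=\nu_w^g*\nu_u$ for almost all $(u,w)$, where

$$\nu_u^g=\sum_{l=0}^1c_l\,g(u+e_l)[m(u+e_l)].$$

For $u\notin Z$, let $x^+(u)$ and $x^-(u)$ be the endpoints of the window with the larger and the smaller value of $m$. Comparing the masses at $m(x^+(u))+m(x^+(w))$ gives $g(x^+(u))=g(x^+(w))$. Thus $g\circ x^+$ is almost everywhere constant, and likewise $g\circ x^-$.

The two constants agree because $J+e_0$ and $J+e_1$ overlap. So $g$ is constant on $\mathcal X=(\mathcal U+e_0)\cup(\mathcal U+e_1)$, and $\Psi^g(0,u)=0$ makes it zero. ∎

**Lemma 2.** *Let $\pi_0,\ldots,\pi_R$ be probability measures carried by closed intervals that lie within $Ch$ of $u$ and are at least $h$ apart. If the $\mathbb H$-valued function $G$ is bounded in $C^{s+a}$ within $Ch$ of $u$, then for $|y-u|\le h$,*

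$$\|G^{(a)}(y)\|\le Ch^{-a}\max_k\Big\|\int G\,d\pi_k\Big\|+Ch^s.$$

**Proof.** By taking inner products with unit vectors, assume that $G$ is real. Replace $G$ by its Taylor polynomial of degree $R$ at $y$. This changes each average by $O(h^{s+a})$. The polynomial equals its $\pi_k$-average at some point of the $k$th interval. Lagrange interpolation at these $R+1$ points gives the bound. ∎

**Proof of Theorem 2.**

*Step 1. Reduction to a deterministic inequality.* Let $\rho$ be $h^s$ plus the value of (2.3) at the true parameters and the true $U_i$.

At the truth, Doob's inequality, conditionally on the $W_i$, gives $ED_1^2\le C/(Nh)\le Ch^{2(s+a)}$. On the relevant bounded set, $\mathcal F$ has uniform-norm $\epsilon$-entropy at most $C/\epsilon$. So do the functions $(u,v)\mapsto\int\chi(u+t,v)f(t)\,dt$. A finite entropy integral bounds the second moment of the supremum of an empirical process (van der Vaart and Wellner (1996, Theorems 2.7.1 and 2.14.1)). Hence $ED_2^2\le C(n^{-1}+N^{-1})$ at the truth, and

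$$E\rho^2\le C(h^{2s}+n^{-1}).$$

Let tildes denote the selected candidate, and put

$$b_k=\max_{l\in B_k}\Big\|\frac1{Nh}\sum_{i\in B_k,\ i\le l}\{\tilde\Gamma(\tilde U_i)-\Gamma(U_i)\}\Big\|.$$

The triangle inequality gives

$$\Big(h\sum_kb_k^2\Big)^{1/2}\le2h^a\rho, \tag{A.3}$$

$$\sup_{\chi\in\mathcal F}\Big|\frac1N\sum_i\Big\{\int\chi(\tilde U_i+t,V_i)\tilde f(t)\,dt-\int\chi(U_i+t,V_i)f(t)\,dt\Big\}\Big|\le2\rho. \tag{A.4}$$

Let $\mathcal E$ be the event that every subinterval of $\mathcal U$ of length $(24L+4)h$ contains all the $U_i$ of some complete block. Note that $\delta\le h$ in both parts of the theorem.

By (C4) and Chernoff's bound, outside an event of probability $Ch^{-1}e^{-cNh}\le C/N$, every full cell of a grid of mesh $12Lh$ in $\mathcal U$ contains at least $6Nh$ of the $U_i$. The observations with $V_i$ within $\delta$ of such a cell are consecutive, so they include a complete block. Their $U_i$ are within $2h$ of the cell. Thus $P(\mathcal E^c)\le C/N$.

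The loss is bounded, so it suffices to prove that

$$\lambda:=\|\tilde m-m\|_{L^2(\mathcal X)}\le C\rho\quad\text{on }\mathcal E,$$

uniformly for $\theta$ in a neighborhood of $\theta_0$. Suppose this fails. Then there is a sequence of models, sample sizes and data satisfying $\mathcal E$, (A.3) and (A.4), along which

$$\theta\to\theta_0,\qquad \rho/\lambda\to0.$$

In particular, $\rho$, $h$ and $\delta$ tend to zero. We suppress the sequence index and pass to subsequences freely.

By the Arzelà–Ascoli theorem, $e_l$ and $c_l$ converge, $f^{(j)}$ converges in $L^2$ for $j\le a$, and $\Gamma^{(j)}$ converges locally uniformly for $j\le R$. We may also assume that $\tilde m$ converges locally uniformly and $\tilde F$ converges weakly. Their limits satisfy (C1) and (C3).

*Step 2. The validation sample controls the error weakly.* Let $\Gamma^\circ$ be the curve of $(\tilde m,f,\tilde F)$, which combines the candidate with the true density, and put $A=\Gamma^\circ-\Gamma$.

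Fix a bounded Lipschitz function $w$. Summation by parts, the Cauchy–Schwarz inequality and (A.3) give

$$N^{-1}\sum_iw(V_i)\{\tilde\Gamma(\tilde U_i)-\Gamma(U_i)\}=O(\rho).$$

Apply (A.4) to $\psi(x)w(v)$, with $\psi$ equal to $\tilde m$, $\cos z\tilde m$ and $\sin z\tilde m$. This allows us to replace $\tilde\Gamma(\tilde U_i)$ by $\Gamma^\circ(U_i)$, so

$$N^{-1}\sum_iw(V_i)A(U_i)=O(\rho). \tag{A.5}$$

We use (A.5) as follows. Suppose that $\rho=o(\Lambda)$, $\omega\in\mathbb H$, and $\langle A,\omega\rangle/\Lambda$ converges to a continuous function, locally uniformly inside the limiting interval $\mathcal U$. Then that function is zero. Otherwise, take a nonnegative bump $w$ supported where it has a strict sign. On $\mathcal E$, $N^{-1}\sum w(V_i)$ is bounded away from zero, which contradicts (A.5).

Taking $\Lambda=1$ and applying Lemma 1(i) in the limit, we obtain $\sup_{\mathcal X}|\tilde m-m|\to0$ and $\tilde\phi-\phi\to0$ uniformly on $[0,z_0]$. In particular, $\lambda\to0$.

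Write $\Delta=\tilde m-m$. For $u\in\mathcal U$,

$$A(u)=A_1(u)+\big(0,(\tilde\phi-\phi)\Psi(\cdot,u)\big),\qquad A_1(u)=\int_{\mathcal X}\Delta(x)\,\Xi(x)f(x-u)\,dx,$$

where

$$\Xi(x)=\Big(1,\ z\mapsto\mathrm iz\tilde\phi(z)\int_0^1e^{\mathrm iz\{m(x)+\tau\Delta(x)\}}d\tau\Big).$$

Uniformly on $\mathcal X$, $\Xi(x)$ approaches the value of $(1,\mathrm iz\phi(z)e^{\mathrm izm(x)})$ at $\theta_0$. Since $|\Psi-1|\le1/2$, (A.5) with $w=1$ gives

$$\|\tilde\phi-\phi\|_{L^2}\le C\sup_{\mathcal U}\|A_1\|+C\rho\le C\lambda. \tag{A.6}$$

We may therefore assume that $\Delta1_{\mathcal X}/\lambda$ and $(\tilde\phi-\phi)/\lambda$ converge weakly in $L^2$, to $g$ and $\xi$ respectively.

For $j\le a$, the kernels $\Xi(\cdot)f^{(j)}(\cdot-u)$ converge in $L^2(\mathbb R;\mathbb H)$, uniformly in $u$, to a compact family. Each defines a Hilbert–Schmidt operator. Hence their integrals against $\Delta/\lambda$ converge in norm, uniformly in $u$.

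Now use (A.5) with $\Lambda=\lambda$. At $\theta_0$ we obtain

$$\Psi^g(0,u)=0,\qquad \mathrm iz\phi(z)\Psi^g(z,u)+\xi(z)\Psi(z,u)=0$$

for all $u\in\mathcal U$ and almost all $z\in[0,z_0]$. Eliminating $\xi$ and continuing analytically gives the hypothesis of Lemma 1(ii), so $g=0$.

The integrals just considered are therefore $o(\lambda)$ before normalization. By (A.6), so is $\|\tilde\phi-\phi\|_{L^2}$. Using (2.2), uniformly on $\mathcal U$,

$$A^{(j)}=o(\lambda)\ \ (j<a),\qquad A^{(a)}(u)=\sum_{l=0}^1c_l\,\Delta(u+e_l)\,\Xi(u+e_l)+o(\lambda). \tag{A.7}$$

*Step 3. The primary sample controls the error in transverse directions.* Let $K$ be $\mathcal U$ with a small fixed open neighborhood of the set $Z$ of $\theta_0$ removed. By (C5) and (C6), eventually

$$(K+e_0)\cup(K+e_1)=\mathcal X. \tag{A.8}$$

Indeed, for $x\in\mathcal X$, one of $x-e_0$ and $x-e_1$ lies in $\mathcal U$. If it is near $Z$, the other lies in $K$.

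Let $\Pi(u)$ be the orthogonal projection onto the complement of the span of $\Gamma'(u),\ldots,\Gamma^{(r)}(u)$. We claim that

$$\|\Pi A^{(a)}\|_{L^2(K)}=o(\lambda). \tag{A.9}$$

On $\mathcal E$, for each $u\in\mathcal U$ we can choose $R+1$ complete blocks whose empirical laws of $\tilde U_i$ satisfy the hypothesis of Lemma 2. The choice can be made piecewise constant in $u$. Let $b(u)$ be the largest $b_k$ among these blocks. Each block is used only for $u$ in an interval of length $Ch$, so (A.3) gives

$$\|h^{-a}b\|_{L^2(\mathcal U)}\le C\rho. \tag{A.10}$$

For $j\le a$, the $j$th derivatives of $\tilde m$ and $e^{\mathrm iz\tilde m}$ are uniformly bounded and Lipschitz. Applying (A.4) to their translates, in the form $\psi(x-v)$, gives uniformly in $y\in\mathbb R$

$$\frac1N\sum_i\big\{\tilde\Gamma^{(j)}(y+\tilde U_i-V_i)-\Gamma^{\circ(j)}(y+U_i-V_i)\big\}=O(\rho). \tag{A.11}$$

*The case $r=R$.* By Taylor's formula, for $|y-u|\le Ch$,

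$$\Pi(u)\{\Gamma(y)-\Gamma(u)\}=O(h^{s+a}),\qquad \Pi(u)\Gamma^{(a)}(y)=O(h^s).$$

Put $G(y)=\Pi(u)\{\tilde\Gamma(y)-\Gamma(u)\}$. The averages of $G(\tilde U_i)$ over the chosen blocks have norm at most $b(u)+Ch^{s+a}$. Lemma 2 gives

$$\|\Pi(u)\tilde\Gamma^{(a)}(y)\|\le C\{h^{-a}b(u)+h^s\},\qquad |y-u|\le h.$$

Combine these bounds with (A.10), and with (A.11) for $j=a$. It follows that

$$u\mapsto\Pi(u)\,N^{-1}\sum_iA^{(a)}(u+U_i-V_i)$$

has $L^2(\mathcal U)$ norm $O(\rho)$.

It remains to remove the shifts. The function $H=A^{(a)}$ is bounded in $C^s(\mathbb R)$, and $\|H\|_{L^2(\mathcal U)}\le C\lambda$ by (A.7). Partition $\mathcal U$ into intervals $J$ of length comparable to $\tau=\lambda^{1/s}$. By Taylor's formula and the equivalence of norms on polynomials, on the $\tau$-neighborhood of $J$,

$$\|H'\|\le C\{\tau^{-3/2}\|H\|_{L^2(J)}+\tau^{s-1}\}.$$

Summing over $J$ gives $\|H(\cdot+t)-H\|_{L^2(\mathcal U)}\le C|t|\lambda/\tau$ for $|t|\le\tau$. Since $|U_i-V_i|\le h\le\rho^{1/s}=o(\tau)$, (A.9) follows.

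*The case $r=1$.* Now $\delta^2\le h^{s+a}\le\rho$ and $\delta\le h^a$. Both densities have mean zero, so (A.4), with $\psi$ linear on the relevant range, gives $N^{-1}\sum(\tilde U_i-U_i)=O(\rho)$. Expand each sum in (A.11) about its mean shift, with remainder $O(\delta^2)$. This yields

$$\tilde\Gamma^{(j)}-\Gamma^{\circ(j)}=O(\rho),\qquad j\le a,$$

uniformly on $\mathbb R$. Hence $B=\tilde\Gamma-\Gamma$ differs from $A$ by $O(\rho)$, together with its first $a$ derivatives.

For $u\in K$, let $T$ be the Taylor polynomial of $\Gamma$ of degree $R$ at $u$. Let $\Pi_u(y)$ project onto the complement of $T'(y)$. Since $\|\Gamma'\|\ge c$ on $K$, the derivatives of $\Pi_u$ are uniformly bounded near $u$. Also $\Pi_u(u)=\Pi(u)$.

Put $G(y)=\Pi_u(y)B(y)$. For $i$ in a chosen block,

$$\Pi_u(V_i)\{\Gamma(\tilde U_i)-\Gamma(U_i)\}=O(\delta h^{s+a-1}+\delta^2),\qquad \|B(\tilde U_i)\|\le o(\lambda)+C\delta.$$

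Therefore

$$\Pi_u(V_i)\{\tilde\Gamma(\tilde U_i)-\Gamma(U_i)\}=G(\tilde U_i)+O(h^{s+a})+o(\lambda h^a).$$

By summation by parts, the block averages of the left side have norm at most $Cb(u)$. Lemma 2 gives $\|G^{(a)}(u)\|\le Ch^{-a}b(u)+o(\lambda)$. By the Leibniz rule and (A.7), $G^{(a)}(u)=\Pi(u)A^{(a)}(u)+o(\lambda)$. Together with (A.10), this proves (A.9).

*Step 4. Conclusion.* The functions in the definition of regularity are entire, and $\phi$ has no zero in $[0,z_0]$. So (C6) and continuity show that the Gram matrix of

$$\Xi(u+e_0),\ \Xi(u+e_1),\ \Gamma'(u),\ \ldots,\ \Gamma^{(r)}(u)$$

is eventually uniformly positive definite on $K$. By (A.7),

$$|\Delta(u+e_0)|+|\Delta(u+e_1)|\le C\|\Pi(u)A^{(a)}(u)\|+o(\lambda),\qquad u\in K.$$

Taking $L^2(K)$ norms and using (A.8) and (A.9) gives $\lambda=o(\lambda)$, a contradiction. ∎

**Proof of Corollary 1.** Condition on the data used for the pilot. The direct pilot satisfies (C4) with probability tending to one. The inequalities in (i) make the relevant power of $\delta_n$ of order $o(n^{-1})$.

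In (ii), $E(Y\mid W=\cdot)=M\circ U$ belongs to $C^\beta$, and $|M'|\ge c$ on $\mathcal U$. With probability tending to one, every average defining $V(w)$ has at least $cnb$ terms, each with $|U(W_j)-U(w)|\le Cb$. There are at most $n^2$ distinct averages. Hoeffding's inequality bounds their stochastic errors by $C\{\log n/(nb)\}^{1/2}\le Cb$, so (C4) holds with probability tending to one. Finally, $(n^{-1/3}\log n)^{2s}=o(n^{-1})$ because $s>2$. Theorem 2 gives both parts. ∎

**Proof of Theorem 3.** We use Le Cam's two-point method and Assouad's lemma (Tsybakov (2009, Chapter 2)), and bound each term separately. Let $m_0$ be the regression function of $\theta_0$, and $\varphi$ the $N(0,\sigma^2)$ density.

By mollification and polynomial approximation, fix $m_*$ uniformly close to $m_0$, with bounded derivatives of all orders and $\|m_*\|_{C^s}\le\|m_0\|_{C^s}+1$. We take it equal to a nonconstant polynomial on a neighborhood of $\mathcal X$. Unless stated otherwise, $U=V$.

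*The term in $N$.* Take a nonzero $\psi\in C_c^\infty(0,1)$, and of order $1/h$ disjoint intervals $[x_k,x_k+h]\subset I$. For $\omega_k\in\{0,1\}$, set

$$m_\omega(x)=m_0(x)+ch^s\sum_k\omega_k\psi^{(a)}\{(x-x_k)/h\}. \tag{A.12}$$

Changing one coordinate adds a function $\Delta=\Delta_0^{(a)}$, where $|\Delta_0|\le Ch^{s+a}$ and $\Delta_0$ is supported in one interval. The density of $Y$ given $U=u$ changes by

$$-\int\Delta(x)\varphi'(y-m_\omega(x))f(x-u)\,dx+O\{h^{2s+1}\varphi(y)e^{C|y|}\}.$$

Integrate by parts $a$ times. The change is then seen to be at most $C\varphi(y)e^{C|y|}$ times

$$h^{s+a+1}+h^{s+a}\,1\{u+e_0\text{ or }u+e_1\text{ lies in }[x_k,x_k+h]\}. \tag{A.13}$$

The density itself is at least $c\varphi(y)e^{-C|y|}$. Hence the $\chi^2$ divergence per primary observation is $O(h^{2s+2a+1})$. The law of $(X,W)$ does not change, and a validation response contributes Kullback–Leibler divergence $O(h^{2s+1})$.

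Assouad's lemma gives $\mathcal R\ge ch^{2s}$, with $h=N^{-1/(2s+2a+1)}$ in (i) and $h=\min\{N^{-1/(2s+2a+1)},n^{-1/(2s+1)}\}$ in (ii).

*The term in $\delta$.* Let $\delta>0$, fix an integer $Q\ge2/\gamma$, and put $\tau=2\delta/Q$. Let $\zeta$ be a sum of $Q$ independent uniform variables on $[-\tau/2,\tau/2]$. Consider

$$m_\pm(x)=m_*(x)\pm c\delta^s\cos(2\pi x/\tau).$$

First suppose that $U=V+\zeta$, with $\zeta$ independent of everything else. For $l<Q$ and any bounded $\tau$-periodic $G$,

$$E\{\zeta^lG(x+\zeta)\}=E(\zeta^l)\,\tau^{-1}\!\int_0^\tau G,$$

because each monomial in $\zeta^l$ omits one of the uniform summands.

Let $x=V+\eta$. In $\varphi\{y-m_\pm(x+\zeta)\}$, expand the dependence on the argument of $m_*$ to order $Q-1$ about $x$, holding the cosine fixed. By the last identity, the expectation of each term is the same for both signs, since a change of sign is a shift by half a period. The remainder is $O(\delta^Q)$ in $L^1(dy)$.

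The two primary samples are thus within $CN\delta^Q=o(1)$ in total variation. The laws of $(X,W)$ coincide.

To realize this within (1.1), cut $[0,1]$ into $k$ equal cells. Let $\pi$ permute the cells uniformly at random and rotate each by an independent uniform amount. Set $U(W)=V+F_\zeta^{-1}(\pi(W_2))$. Every realization satisfies (C4) on $[u_0-\delta,u_1+\delta]$ when $L$ is large. As $k\to\infty$ with $N$ and $n$ fixed, the mixture law of the data tends in total variation to the law just considered. Le Cam's method, applied to the two mixtures, gives $\mathcal R\ge c\delta^{2s}$.

*The term in $n$, when $a\ge3$ and $\delta\ge n^{-1/2}$.* Compare $(m,U)=(m_*,V)$ with $(m_*(\cdot-t),V+t)$, where $t=cn^{-1/2}$. The primary laws coincide. Since $\int f'^2/f<\infty$, the squared Hellinger distance per validation observation is $O(t^2)$, with or without its response. The regression functions are at least $ct$ apart in $L^2(I)$. Hence $\mathcal R\ge c/n$.

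*The term in $n$, in general.* Put $D=\lceil C_1\log N\rceil$, $k=D^{2a+4}$, $\alpha=k^{-s-2}$, and $\tilde\alpha=\alpha(1+\tau)$ with $\tau=n^{-1/2}D^{-C_2}$. The large constants $C_1,C_2$ are chosen below.

Let $T_\alpha(x)=x+\alpha\cos kx$. Both $m=m_*\circ T_\alpha$ and $\tilde m=m_*\circ T_{\tilde\alpha}$ tend to $m_*$ in $C^s$, and

$$\|\tilde m-m\|_{L^2(I)}^2\ge c\alpha^2\tau^2\ge cn^{-1}(\log N)^{-\kappa}.$$

We construct a density $\tilde f$ that hides this difference. Let $\mathcal P$ be the complex polynomials of degree at most $D$, with the supremum norm on $[e_0,e_1]$. For $P\in\mathcal P$,

$$P(x+\alpha\cos\vartheta)=\sum_{|j|\le D}e^{\mathrm ij\vartheta}\{I_{|j|}(\alpha\partial)P\}(x). \tag{A.14}$$

Here $I_j(x)=(x/2)^jS_j(x)/j!$ is the modified Bessel function. The power series $S_j$ is even, has constant term one, and has coefficients in $[0,1]$.

Markov's inequality gives $\|\partial\|\le CD^2$ on $\mathcal P$, so $\|\alpha\partial\|\to0$. Hence the operators

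$$\Omega_j=(\alpha/\tilde\alpha)^{|j|}S_{|j|}(\alpha\partial)S_{|j|}(\tilde\alpha\partial)^{-1}$$

satisfy $\Omega_jI_{|j|}(\tilde\alpha\partial)=I_{|j|}(\alpha\partial)$ and $\|\Omega_j-\mathrm{Id}\|\le CD\tau$.

By the same inequality, $|P|\ge\|P\|_\infty/2$ on an interval of length $cD^{-2}$. Thus $\|P\|_\infty\le CD^a\|P\|_f$, where $\|\cdot\|_f$ is the norm of $L^2(f)$. For $j\ne l$, one integration by parts gives

$$\Big|\int P_j\overline{P_l}\,e^{\mathrm i(j-l)kt}f\Big|\le CD^{2a+2}k^{-1}\|P_j\|_f\|P_l\|_f .$$

For large $D$, it follows that $\|\sum_{|j|\le D}P_je^{\mathrm ijkt}\|_f^2\ge\frac12\sum_j\|P_j\|_f^2$. The linear functional

$$\sum_jP_je^{\mathrm ijkt}\mapsto\sum_j\int\{(\Omega_j-\mathrm{Id})P_j\}e^{\mathrm ijkt}f$$

is therefore well defined on the space of such sums. It commutes with conjugation and has norm at most $C\tau D^{a+2}$. So it is represented by a real element $G$ of that space. The preceding inequalities give $\|G\|_{C^{a+1}}\le\tau D^{C}$, which is $o(n^{-1/2})$ for large $C_2$.

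Set $\tilde f=f(1+G)$. By construction,

$$\int Pe^{\mathrm ijkt}\tilde f=\int(\Omega_jP)e^{\mathrm ijkt}f,\qquad P\in\mathcal P,\ |j|\le D.$$

Since $\Omega_0$ fixes $1$ and $t$, $\tilde f$ is a density with mean zero, and it satisfies (C2). Applying (A.14) to $P(u+\cdot)$ gives

$$\int P(T_{\tilde\alpha}(u+t))\tilde f(t)\,dt=\int P(T_\alpha(u+t))f(t)\,dt$$

for all $u$ and all $P\in\mathcal P$. Thus, given $W$, the laws of the regression value under $(m,f)$ and $(\tilde m,\tilde f)$ share their first $J=\lfloor D/\deg m_*\rfloor$ moments.

By the Hermite expansion of $\varphi(y-x)/\varphi(y)$ and the Cauchy–Schwarz inequality, the squared $L^1$ distance between the conditional densities of $Y$ is at most $4\sum_{l>J}(L/\sigma)^{2l}/l!$. This is $o(N^{-2})$ for large $C_1$.

The $\chi^2$ divergence for a validation pair is $\|G\|_f^2=o(n^{-1})$. A validation response adds Kullback–Leibler divergence $O(\alpha^2\tau^2)=o(n^{-1})$. Le Cam's method completes the proof. ∎

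**Proof of Theorem 4.** Use (A.12) with $h=n^{-1/(2s+2a+1)}$. Let $M_\omega$ and $M_0$ correspond to $m_\omega$ and $m_0$. For large $n$, their derivatives are bounded below on a neighborhood of $\mathcal U$, and $\|M_\omega-M_0\|_\infty\le Ch^{s+a}$. Set

$$U_\omega=M_\omega^{-1}(M_0(V)).$$

Then $|U_\omega-V|\le Ch^{s+a}\le\delta$, and (C4) holds.

Let $Y$ take the two values $\pm(\|m_0\|_\infty+1)$, with $E(Y\mid X,W)=m_\omega(X)$. Since $E(Y\mid W)=M_0(V)$, the primary law is the same for all $\omega$.

If $\omega$ and $\omega^*$ differ in one coordinate, then $|M_\omega-M_{\omega^*}|$ is at most a constant times (A.13). Also $|U_\omega-U_{\omega^*}|\le C|(M_\omega-M_{\omega^*})(U_\omega)|$, and $U_\omega$ has a bounded density. Hence

$$E(U_\omega-U_{\omega^*})^2\le Ch^{2s+2a+1}=C/n.$$

Because $\int f'^2/f<\infty$, the squared Hellinger distance per validation observation has the same order. Assouad's lemma gives $\mathcal R\ge ch^{2s}$. ∎

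## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012-1041.

Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. (2006). *Measurement Error in Nonlinear Models: A Modern Perspective*. Second edition. Chapman and Hall, London.

Carroll, R. J. and Wand, M. P. (1991). Semiparametric estimation in logistic measurement error models. *J. Roy. Statist. Soc. Ser. B* **53**, 573-585.

Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics* **188**, 22-39.

Delaigle, A., Hall, P. and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *J. Roy. Statist. Soc. Ser. B* **68**, 201-220.

Du, L., Zou, C. and Wang, Z. (2011). Nonparametric regression function estimation for errors-in-variables models with validation data. *Statist. Sinica* **21**, 1093-1113.

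Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* **64**, 103-137.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37**, 2301-2323.

Lee, L. F. and Sepanski, J. (1995). Estimation of linear and nonlinear errors-in-variables models using validation data. *J. Amer. Statist. Assoc.* **90**, 130-140.

Proksch, K., Bissantz, N. and Holzmann, H. (2020). Simultaneous inference for Berkson errors-in-variables regression under fixed design. arXiv:2009.00936.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Medicine* **16**, 285-319.

Schennach, S. M. (2013). Regressions with Berkson errors in covariates—a nonparametric approach. *Ann. Statist.* **41**, 1642-1668.

Stefanov, P. and Uhlmann, G. (2009). Linearizing non-linear inverse problems and an application to inverse backscattering. *J. Funct. Anal.* **256**, 2842-2866.

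Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, L. (2004). Estimation of nonlinear models with Berkson measurement errors. *Ann. Statist.* **32**, 2559-2579.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83**, 1-13.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43**, 2982-2993.

Zhao, H., Liu, M. and Wang, T. (2026). Data fusion for errors-in-variables. arXiv:2610.07048.
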